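\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Fill}{fill}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Int}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Deep, Skinny Neural Networks are Pointwise Universal Approximators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network with a monotone activation and no layer wider than its input cannot surround one output value by another, so such networks are not universal in the uniform norm. We ask what they can approximate if the output only has to converge at each individual input. For a family of activations that includes sigmoids and leaky ReLUs, we give a complete answer in every dimension $n \ge 2$. Every continuous function is a limit, and the topological obstruction survives only when it recurs at arbitrarily small scales throughout a closed set. Thus the indicator function of the Menger sponge is a limit, while that of the Sierpi\'nski carpet is not. A single additional neuron in a single layer removes the remaining obstruction. Skinny ReLU networks also converge to every continuous function, but have strictly fewer limits.
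\end{abstract}

\section{Introduction}

Whether an architecture is expressive enough for a problem depends on how errors are measured. This is especially clear for \emph{skinny} networks, which may have any depth but have no hidden layer wider than the input. Johnson~\cite{johnson} showed that, for a broad family of monotone activations, they cannot approximate a function such as $|x|^2$ uniformly on compact sets, because their level sets always escape to infinity. On the other hand, they are dense in $L^p$ on a cube~\cite{cai, kim}, because the escape route can have very small volume.

Pointwise convergence lies between these two notions. It asks for one sequence of networks that is eventually accurate at every input, with no exceptional set. For bounded sequences, this is the same as asking that the expected error tend to zero under every data distribution, including those carried by curves, surfaces or fractals. Johnson remarks that pointwise convergence is equivalent to his definition of approximation~\cite[Section 3]{johnson}, although his proofs do not use the remark. It turns out that the two notions are very different. This raises the question of which functions are pointwise limits of skinny networks.

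There are competing effects. The escape route can move from one network to the next, so that each input lies on it only finitely often. However, the Baire category theorem forces a convergent sequence to settle, up to a given error, on some open part of every closed set. From then on, no escape route with a different value can cross that part.

The main result, Theorem~\ref{mainthm}, states that this is the only constraint. A function is a pointwise limit of skinny networks exactly when every nonempty closed set has an open part such that the function is almost constant on that part \emph{and on everything it encloses}. Without the words in italics, this is Baire's classical description of the pointwise limits of continuous functions~\cite{baire}. So Johnson's obstruction, in an infinitesimal form, accounts for everything that skinny networks lose. Other obstructions to uniform approximation, such as linking, leave no further trace.

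Section~\ref{sec:related} reviews related work and Section~\ref{sec:terms} fixes notation. Section~\ref{sec:outline} states the results and outlines the main proof, which occupies Sections~\ref{sec:diffeos}--\ref{sec:limits}. We treat an additional neuron in Section~\ref{sec:neuron} and ReLU networks in Section~\ref{sec:relu}, then give examples in Section~\ref{sec:examples} and conclude in Section~\ref{sec:conclusion}.

\section{Related Work}
\label{sec:related}

Hanin and Sellke~\cite{hanin} showed that ReLU networks with $n$ inputs and one output are uniformly universal at width $n+1$, but not at width $n$. Johnson~\cite{johnson} proved the negative statement for activations that are approximated by one-to-one functions. Beise, Da Cruz and Schr\"oder~\cite{beise1} showed that the decision regions of skinny networks are unbounded, and Beise and Da Cruz~\cite{beise2} expressed the obstruction as a maximum principle. More recently, Kuehn, Kuntz and W\"ohrer~\cite{kuehn} studied the resulting ``tunnels'' in narrow residual networks, and Ren and Lim~\cite{ren} showed that skinny networks cannot separate linked manifolds. With $m$ outputs, uniform approximation can require much more width. For example, Chu and Weinkove~\cite{chu} prove a lower bound of $16$ for monotone activations when $n=m=8$.

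The closest positive results concern $L^p$ approximation. Park et al.~\cite{park} found the minimal width $\max(n+1,m)$ for ReLU networks on all of $\R^n$. On a cube, the minimal width is $\max(n,m,2)$. This was shown by Cai~\cite{cai} for leaky ReLUs and by Kim, Min and Park~\cite{kim} for ReLUs, and extended in~\cite{rochau, shin}. There are similar theorems for diffeomorphisms~\cite{brenier} and flows~\cite{li}, and we borrow from this literature the idea of shrinking cells and moving them to their targets. These theorems give convergence almost everywhere. For the activations in Theorem~\ref{mainthm} and continuous targets, we obtain convergence everywhere at the same width. This cannot follow from a general argument about null sets, since the indicator function of the Sierpi\'nski carpet vanishes almost everywhere and is not a limit.

Our question has a classical relative in complex analysis. Osgood~\cite{osgood} applied a category argument to pointwise limits of holomorphic functions, and Lavrentieff~\cite{lavrentieff} studied limits of polynomials through conditions on the portions of closed sets and the regions they bound. Definition~\ref{def:small} is modeled on conditions of this kind. The outcome differs, since a limit of polynomials is holomorphic on a dense open set, while a limit of skinny networks can be any continuous function. We know of no earlier description of the pointwise limits of skinny networks, or of homeomorphisms of $\R^n$, for $n\ge2$.

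\section{Terminology and Notation}
\label{sec:terms}

A \emph{network} with activation $\varphi$ is a map $L_k \circ \varphi \circ \cdots \circ \varphi \circ L_1 : \R^n \to \R^m$, where $k\ge2$, the $L_i$ are affine, and $\varphi$ acts on each coordinate. Its \emph{width} is the largest dimension of a hidden layer. It is \emph{skinny} if its width is at most $n$.

All activations will be continuous and monotone, as are those in~\cite{johnson}. We call such an activation \emph{flexible} if it is a leaky ReLU $\max(t,at)$ with a fixed $0<a<1$, or if it is $C^2$ near a point $b$ with $\varphi'(b)\varphi''(b) \ne 0$. The logistic sigmoid, $\tanh$, softplus and ELU are flexible. The ReLU $t_+=\max(t,0)$ is not.

A function $f$ is a \emph{pointwise limit} of a family if there is a sequence $g_j$ in the family with $g_j(x) \to f(x)$ for every $x \in \R^n$. A \emph{Baire one} function is a pointwise limit of continuous functions. No sequence of networks, of any width, can converge to anything else.

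For $n \ge 2$ and a compact set $A \subset \R^n$, let $\Fill(A)$ be the union of $A$ and the bounded components of its complement. This is a compact subset of the convex hull of $A$, its complement is connected, and it increases with $A$.

A \emph{box} is a product of $n$ closed, bounded intervals of positive length. A finite family of boxes is \emph{laminar} if any two are disjoint or one lies in the interior of the other. A \emph{dyadic cube} is a half-open cube $Q=\prod_i [a_i,b_i)$ of side $2^{-s}$, with $s\ge0$ an integer and each $a_i \in 2^{-s}\mathbb{Z}$. Two dyadic cubes are either disjoint or nested. For $j \ge s$, the \emph{$j$-core} of $Q$ is the box
\[ Q^j = \prod_i [a_i,\, b_i - 2^{-j-1}]. \]
Every point of $Q$ lies in $Q^j$ for all large $j$.

Finally, $\cD$ is the group generated by the time-one maps of smooth, compactly supported vector fields on $\R^n$.

\section{Outline of the Main Result}
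\label{sec:outline}

Unless stated otherwise, we assume that $n \ge 2$.

\begin{definition}
\label{def:small}
A function $f : \R^n \to \R^m$ has \emph{small enclosures} if for every nonempty closed set $P \subset \R^n$ and every $\varepsilon>0$, there is an open ball $U$ that meets $P$ and satisfies
\[ \diam f\big(\Fill(P \cap \overline U)\big) \le \varepsilon . \]
\end{definition}

Every continuous function has small enclosures, since the filled set lies in $\overline U$.

\begin{theorem}
\label{mainthm}
Let $\varphi$ be flexible and let $1 \le m \le n$. A function $f : \R^n \to \R^m$ is a pointwise limit of skinny networks with activation $\varphi$ if and only if it has small enclosures. The condition is necessary for every continuous, monotone activation.
\end{theorem}

Necessity comes from combining the maximum principle (Lemma~\ref{maxlem}) with the Baire category theorem (Lemma~\ref{bairelem}). For sufficiency, Lemma~\ref{diffeolem} lets us use elements of $\cD$ in place of networks, and there are then three steps. For each tolerance, Lemma~\ref{cubelem} cuts $\R^n$ into countably many pieces on which $f$ is almost constant, with no piece enclosing another. Lemma~\ref{splitlem} shows that compact parts of finitely many pieces can be pulled apart, however complicated each one is. Lemma~\ref{nestlem} moves them to their targets for many tolerances at once. This last step ensures that an input missed by a fine approximation keeps the accuracy of a coarse one.

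Two further results show what happens when the hypotheses are changed.

\begin{theorem}
\label{neuronthm}
Let $\varphi$ be flexible and let $1\le m \le n$. Every Baire one function $\R^n \to \R^m$ is a pointwise limit of networks in which one hidden layer has dimension $n+1$ and all others have dimension at most $n$.
\end{theorem}

\begin{theorem}
\label{reluthm}
Every continuous function $\R^n \to \R$ is a pointwise limit of skinny ReLU networks. However, there is a compact set whose indicator function has small enclosures and is not such a limit.
\end{theorem}

\section{Comparing skinny networks with diffeomorphisms}
\label{sec:diffeos}

The first Lemma is the known obstruction~\cite{johnson, beise2}. Its proof uses Johnson's reduction to non-singular networks.

\begin{lemma}
\label{maxlem}
If $g$ is a skinny network with a continuous, monotone activation and $A$ is compact, then $g(\Fill(A))$ lies in the convex hull of $g(A)$.
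\end{lemma}

\begin{proof}
After composing with a linear functional, it suffices to show that a real-valued $g$ has the same maximum on $\Fill(A)$ as on $A$. This property passes to locally uniform limits. We may therefore pad each hidden layer to dimension $n$, perturb the square weight matrices to be invertible and the output weights to be nonzero, and replace $\varphi(t)$ by a strictly monotone function $\varphi(t) \pm \eta t$. Then $g$ is a composition of open maps, so it has no local maximum. Since $\Fill(A) \setminus A$ is open, the maximum is attained on $A$.
\end{proof}

Versions of the next Lemma for leaky ReLUs appear in~\cite{duan, hwang}. We include a proof for all flexible activations, in the style of Anders\'en and Lempert~\cite{andersen}.

\begin{lemma}
\label{diffeolem}
If $\varphi$ is flexible, then every element of $\cD$ is a locally uniform limit of skinny networks $\R^n \to \R^n$.
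\end{lemma}

\begin{proof}
Let $\cM$ be the set of these limits. It is closed under locally uniform limits, under composition, and under composition with affine maps. Let $\cV$ be the set of smooth vector fields $V$ such that, for every compact $K$,
\[ \inf_{H \in \cM} \sup_K |H - \id - \eta V| = o(|\eta|) \qquad (\eta \to 0). \]

We first show that $x_1^2 e_1 \in \cV$. In the $C^2$ case, put
\[ u_\eta(t) = \frac{\varphi(b+\eta t) - \varphi(b)}{\eta \varphi'(b)} = t + \frac{\varphi''(b)}{2\varphi'(b)}\,\eta t^2 + o(|\eta|). \]
One layer can apply $u_\eta$ to $x_1$ and $u_{\eta'}$ to the other coordinates, and we let $\eta' \to 0$. For a leaky ReLU, we can leave the other coordinates unchanged on a compact set by shifting them into the positive range. To $x_1$ we can apply affine maps, $\varphi$ and $\varphi^{-1}(t) = -\varphi(-t)/a$. These generate every increasing piecewise linear function whose slopes are integer powers of $a$. By alternating very flat and very steep pieces, we can approximate any increasing continuous function on a compact interval, including $t+\eta t^2$ for small $\eta$.

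Composing approximations shows that $\cV$ is a vector space. It contains any smooth, locally uniform limit of its elements. If $S$ is an affine isomorphism, or a diffeomorphism with $S^{\pm1} \in \cM$, then conjugating by $S$ shows that $V \in \cV$ implies $(DS)^{-1}(V \circ S) \in \cV$. Moreover, if $V \in \cV$ is complete, then its time-one map is in $\cM$. Indeed, by the convergence of Euler's method, it is a limit of $k$-fold iterates of maps $\id + V/k + o(1/k)$.

The affine conjugates of $x_1^d e_1$ are the fields $\ell(x)^d v$, where $\ell$ is affine and its linear part takes the value $1$ on $v$. These span all polynomial fields of degree at most $d$. So $\cV$ contains all fields of degree at most $2$. Suppose it contains all those of degree at most $d$, where $d \ge 2$. Then $S_c(x) = x + c x_2^d e_1$ is in $\cM$ for all $c\in\R$. Conjugate $x_1^2 e_1$ and $x_1x_2e_2$ by $S_c$. The results are polynomials in $c$ with values in $\cV$, and the coefficients of $c$ are
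\[ 2x_1x_2^d e_1 \qquad\text{and}\qquad x_2^{d+1}e_2 - d\,x_1x_2^d e_1 . \]
Hence $x_2^{d+1}e_2 \in \cV$, which gives all fields of degree $d+1$. By induction and the Weierstrass theorem, $\cV$ contains every smooth field. Thus $\cD \subset \cM$.
\end{proof}

\section{Pulling compact sets apart}
\label{sec:split}

We will use two elementary moves in $\cD$, obtained by cutting off radial and constant vector fields. A box can be contracted toward its center by a homothety, using a map supported in any given neighborhood of the box. A sufficiently small box can be translated along a polygonal path, using a map supported near the path. Since $n \ge 2$, finitely many points do not disconnect a connected open set. So we can move them one at a time to any distinct new positions in that set, while fixing its complement.

\begin{definition}
A finite family of compact sets is \emph{split} if some element of $\cD$ carries its members into the interiors of pairwise disjoint boxes.
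\end{definition}

A split family remains split if we apply an element of $\cD$, or replace its members by compact subsets.

\begin{lemma}
\label{shrinklem}
Suppose a split family lies in the interior of a box $B$. Then there are distinct points $p_A \in \Int B$, one for each member $A$, with the following property. For every $r>0$, some element of $\cD$ supported in $B$ carries each $A$ into the $r$-neighborhood of $p_A$.
\end{lemma}

\begin{proof}
Carry the members into disjoint boxes with centers $z_A$, then contract these boxes. This gives maps $h \in \cD$ that take each $A$ arbitrarily close to $z_A$. Let $T : \R^n \to \Int B$ be a diffeomorphism that is the identity on the members of the family. Extended by the identity, $ThT^{-1}$ is in $\cD$, because $T$ takes compactly supported vector fields to fields compactly supported in $\Int B$. Take $p_A = T(z_A)$.
\end{proof}

\begin{lemma}
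\label{splitlem}
Let $\cB$ be a laminar family of boxes. For each $B \in \cB$, let $A_B \subset \Int B$ be a compact set such that $\Fill(A_B)$ misses every box of $\cB$ that lies in $\Int B$. Then the sets $A_B$ form a split family.
\end{lemma}

\begin{proof}
By adding a large box with $A_B=\emptyset$, we may assume that $\cB$ has a largest member. We show by induction on $B$ that the sets $A_{B'}$ with $B' \subseteq B$ form a split family. This is clear if $B$ is minimal.

Otherwise, the maximal boxes of $\cB$ in $\Int B$ are pairwise disjoint, and we apply the induction hypothesis and Lemma~\ref{shrinklem} in each of them. We obtain distinct points $p_{B'}$ for $B' \subsetneq B$, and maps $s_r \in \cD$ that fix $A_B$ and take each $A_{B'}$ within $r$ of $p_{B'}$. These points lie in the connected, unbounded open set $\R^n \setminus \Fill(A_B)$. Choose $u \in \cD$, supported in this set, that moves all of them outside $B$. For small $r$, the map $u \circ s_r$ leaves $A_B$ in $\Int B$ and puts the other sets inside small, disjoint boxes outside $B$.
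\end{proof}

\begin{lemma}
\label{nestlem}
Let $\cA_1, \dots, \cA_j$ be finite families of compact sets, where each member of $\cA_{k+1}$ lies in a member of $\cA_k$ called its parent. Assume that $\cA_1$ is split and that the children of each set form a split family. Suppose each set $A$ has a target $c_A \in \R^n$, with $|c_{A'} - c_A| \le 2^{-k}$ whenever $A'$ is a child of $A \in \cA_k$. Then there is an $h \in \cD$ such that
\[ |h(x) - c_A| \le 13 \cdot 2^{-k} \qquad\text{for all } k \le j,\ A \in \cA_k,\ x \in A. \]
\end{lemma}

\begin{proof}
We will construct maps $h_k \in \cD$ and, for each $k$, pairwise disjoint boxes $B_A$ for $A \in \cA_k$. We require that $h_k(A) \subset \Int B_A$, that $B_A$ lie in the open ball of radius $2^{-k}$ about $c_A$, and that $|h_{k+1} - h_k| \le 6 \cdot 2^{-k}$ on all of $\R^n$. Summing these bounds shows that $h=h_j$ has the stated property.

Suppose $h_k$ has been chosen. In each $B_A$, apply Lemma~\ref{shrinklem} to the images under $h_k$ of the children of $A$. We obtain distinct points $p_{A'}$ for $A' \in \cA_{k+1}$, and maps $s_r\in\cD$ that take each $h_k(A')$ within $r$ of $p_{A'}$. The maps $s_r$ move points by at most $2 \cdot 2^{-k}$, and $|p_{A'} - c_{A'}| < 2 \cdot 2^{-k}$.

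Next we move these points with a map close to the identity, as in a lemma of Nitecki and Shub~\cite{nitecki}. Choose orthonormal coordinates in which the $p_{A'}$ have distinct first coordinates. Choose points $q_{A'}$ with distinct second coordinates such that $|q_{A'} - c_{A'}| < 2^{-k-1}$ and $|q_{A'} - p_{A'}| < 2\cdot 2^{-k}$. A smooth shear $x \mapsto x + v(x_1)$ with $v \perp e_1$ gives each $p_{A'}$ the last $n-1$ coordinates of $q_{A'}$. A second shear $x \mapsto x + w(x_2)e_1$ corrects the first coordinate. We can take $|v|, |w| \le 2 \cdot 2^{-k}$. Cutting off the two generating vector fields far away gives a map $u \in \cD$ that satisfies $u(p_{A'}) = q_{A'}$ and moves every point by at most $4 \cdot 2^{-k}$.

Choose small, disjoint boxes $B_{A'}$ centered at the $q_{A'}$. For small $r$, the map $h_{k+1} = u \circ s_r \circ h_k$ meets the requirements. The same construction gives $h_1$, starting from one large box and with no bound on how far points move.
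\end{proof}

\section{Characterizing pointwise limits}
\label{sec:limits}

\begin{lemma}
\label{bairelem}
Let $g_j : \R^n \to \R^m$ be a pointwise convergent sequence of continuous functions, where $n\ge1$. For every nonempty closed set $P$ and every $\varepsilon>0$, there is an open ball $U$ meeting $P$ such that the sets $g_j(P \cap \overline U)$, for all large $j$, lie in a single closed ball of diameter $\varepsilon$.
\end{lemma}

\begin{proof}
The closed sets $\{x \in P : |g_j(x) - g_N(x)| \le \varepsilon/4 \text{ for all } j \ge N\}$ cover $P$. By the Baire category theorem, one of them contains $P \cap \overline U$ for a ball $U$ centered at some $z \in P$. Shrink $U$ until $|g_N - g_N(z)| \le \varepsilon/4$ on $\overline U$, and take the ball of radius $\varepsilon/2$ about $g_N(z)$.
\end{proof}

In particular, a Baire one function satisfies Definition~\ref{def:small} with $P\cap\overline U$ in place of $\Fill(P\cap \overline U)$.

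\begin{lemma}
\label{cubelem}
Let $f$ have small enclosures and let $\varepsilon>0$. Then there is a family $\cQ$ of dyadic cubes, with a compact set $F_Q \subset \overline Q$ for each $Q\in\cQ$, such that:
\begin{enumerate}
\item[(a)] the sets $Q \cap F_Q$ cover $\R^n$;
\item[(b)] $\diam f(F_Q) \le \varepsilon$;
\item[(c)] if $Q' \subsetneq Q$ are both in $\cQ$, then $\overline{Q'}$ misses $\Fill(F_Q)$.
\end{enumerate}
If $f$ is only Baire one, the same holds with $F_Q$ in place of $\Fill(F_Q)$ in (c).
\end{lemma}

\begin{proof}
Define closed sets $P_\alpha$ by transfinite induction, starting with $P_0 = \R^n$ and taking intersections at limit ordinals. If $P_\alpha$ is nonempty, choose a ball $U_\alpha$ for it as in Definition~\ref{def:small}, or as in the unfilled version in the Baire one case, and let $P_{\alpha+1} = P_\alpha \setminus U_\alpha$. The sets decrease strictly, so they are eventually empty. Thus every point lies in some $P_\alpha \cap U_\alpha$.

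The maximal dyadic cubes whose closures lie in $U_\alpha$ form a partition of $U_\alpha$. Let $\cW_\alpha$ consist of those that meet $P_\alpha$. Suppose that $Q \in \cW_\alpha$, $Q' \in \cW_\beta$ and $Q' \subseteq Q$. Since $Q'$ meets $P_\beta$ and $Q$ misses $P_{\alpha+1}$, we have $\beta \le \alpha$. In particular, a cube belongs to at most one $\cW_\alpha$, so we can define $E_Q = P_\alpha \cap \overline Q$. If $Q' \subsetneq Q$, then $\beta<\alpha$, so $\overline{Q'} \subset U_\beta$ misses $E_Q$. Taking $\cQ=\bigcup_\alpha \cW_\alpha$ and $F_Q = E_Q$ proves the Baire one case.

If $f$ has small enclosures, take $F_Q = \Fill(E_Q)$. This set satisfies (b) and equals its own filling. For $Q' \subsetneq Q$ as above, the connected set $\overline{Q'}$ misses $E_Q$, so it either misses $F_Q$ or lies inside it. Discard every $Q'$ for which the second case occurs for some $Q$. The remaining cubes satisfy (c). If $x \in Q' \cap F_{Q'}$ and $Q'$ is discarded, then $x \in Q \cap F_Q$ for a larger cube $Q$. Dyadic cubes have side at most $1$, so repeating this leads to a cube that is not discarded. This proves (a).
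\end{proof}

\begin{proof}[Proof of Theorem~\ref{mainthm}]
Suppose that skinny networks $g_j$ converge pointwise to $f$. Given $P$ and $\varepsilon$, choose $U$ by Lemma~\ref{bairelem}. By Lemma~\ref{maxlem}, the sets $g_j(\Fill(P \cap \overline U))$ lie in a single closed ball of diameter $\varepsilon$ for all large $j$. The same then holds for $f$, so $f$ has small enclosures.

Conversely, suppose that $f$ has small enclosures. By appending zero coordinates we may assume $m=n$. For each $k\ge1$, apply Lemma~\ref{cubelem} with $\varepsilon = 2^{-k}$ to obtain a family $\cQ_k$ and sets $F_{k,Q}$.

Fix $j$. For $k \le j$, let $\cQ_{k,j}$ be the finite set of cubes in $\cQ_k$ that have side at least $2^{-j}$ and lie in $[-j,j]^n$, and let
\[ \cF_{k,j} = \{ F_{k,Q} \cap Q^j : Q \in \cQ_{k,j} \}. \]
If $Q$ has side $2^{-s}$, form a box $B_Q$ by moving every face of $Q^j$ outward by $\rho/(s+1)$, where $0<\rho<2^{-j-2}$. Disjoint cubes give disjoint boxes, and $Q' \subsetneq Q$ gives $B_{Q'} \subset \Int B_Q$. So these boxes form a laminar family. By (c), we can take $\rho$ so small that $B_{Q'}$ misses $\Fill(F_{k,Q})$ whenever $Q' \subsetneq Q$ are in the same $\cQ_{k,j}$. Lemma~\ref{splitlem} then shows that each $\cF_{k,j}$ is split.

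Let $\cA_k$ consist of the nonempty intersections $A_1 \cap \dots \cap A_k$ with $A_i \in \cF_{i,j}$. The parent of such a set is obtained by omitting the last term. The children of a member of $\cA_k$ lie in distinct members of $\cF_{k+1,j}$, so they form a split family. Let $c_A$ be the value of $f$ at any point of $A$. Since $\diam f(A) \le 2^{-k}$ for $A \in \cA_k$, Lemma~\ref{nestlem} gives a map $H_j \in \cD$ with
\begin{equation}
\label{estimate}
|H_j(x) - f(x)| \le 14 \cdot 2^{-k} \qquad\text{for all } k \le j \text{ and } x \in \textstyle\bigcup \cA_k .
\end{equation}

Now fix $x$ and $k$. By (a), for each $i \le k$ there is a cube $Q \in \cQ_i$ with $x \in Q \cap F_{i,Q}$. For all large $j$, these $k$ cubes belong to their families $\cQ_{i,j}$ and contain $x$ in their $j$-cores, so~\eqref{estimate} applies to $x$. Thus $H_j(x) \to f(x)$ for every $x$. By Lemma~\ref{diffeolem}, there is a skinny network within $1/j$ of $H_j$ on $[-j,j]^n$, and these networks also converge pointwise to $f$.
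\end{proof}

Homeomorphisms are open maps, so they satisfy Lemma~\ref{maxlem}. The proof therefore also shows that the pointwise limits of homeomorphisms of $\R^n$ are exactly the maps with small enclosures.

\begin{corollary}
\label{measurecor}
Let $\varphi$ be flexible, $m\le n$ and $1 \le p < \infty$. A bounded Borel function $f:\R^n\to\R^m$ has small enclosures if and only if a single sequence of skinny networks converges to it in $L^p(\mu)$ for every compactly supported probability measure $\mu$.
\end{corollary}

\begin{proof}
Taking $\mu$ to be a point mass shows that such a sequence converges pointwise. Conversely, let $|f| \le M$. In the proof above, compose $H_j$ with a radial element of $\cD$ that fixes the ball of radius $M+1$ and carries $H_j([-j,j]^n)$ into the ball of radius $M+2$. The resulting networks still converge to $f$ and are uniformly bounded on each compact set, so dominated convergence applies.
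\end{proof}

\begin{corollary}
\label{widthcor}
Let $\varphi$ be flexible and let $n,m \ge 1$. The least width at which every continuous function $\R^n \to \R^m$ is a pointwise limit of networks is $\max(n,m,2)$. For Baire one functions, the least width is $\max(n+1,m)$.
\end{corollary}

\begin{proof}
Let $w$ be the stated width and regard $\R^n$ as a subspace of $\R^w$. For the upper bounds, it suffices to extend $f$ to a function on $\R^w$ with small enclosures. A continuous $f$ has a continuous extension. A Baire one $f$ can be extended by zero. Indeed, if $P \not\subset \R^n$, we choose $U$ with closure disjoint from $\R^n$. If $P \subset \R^n$, we use Lemma~\ref{bairelem}, since a compact subset of a proper subspace equals its own filling.

A network $g_j$ of width less than $n$ is invariant under translation by a unit vector $v_j$. If $g_j\to f$ pointwise, then $g_j\to f$ in measure on bounded sets, so $f(x+v_j) - f(x) \to 0$ in measure on the unit ball. This fails when a coordinate of $f$ is $|x|^2$. A network of width less than $m$ takes any $m+1$ inputs to affinely dependent points, and this passes to limits. If $n=1$, the coordinates of a network of width $1$ are monotone, and this also passes to limits. Finally, for $n \ge 2$, Section~\ref{sec:examples} gives a Baire one function without small enclosures.
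\end{proof}

\section{Adding a single neuron}
\label{sec:neuron}

One extra neuron lets a network fold its input in half. If every box is centered on the crease, this one fold opens all the enclosures at once.

\begin{proof}[Proof of Theorem~\ref{neuronthm}]
Let $\Lambda(x) = (x_1, \dots, x_{n-1}, |x_n|^\kappa)$, where $\kappa=1$ for a leaky ReLU and $\kappa=2$ in the $C^2$ case. In these two cases, respectively,
\[ |t| = \frac{\varphi(t) + \varphi(-t)}{1-a}, \qquad t^2 = \lim_{\eta \to 0} \frac{\varphi(b+\eta t) + \varphi(b-\eta t) - 2\varphi(b)}{\eta^2 \varphi''(b)} . \]
The other coordinates need one neuron each, as in Lemma~\ref{diffeolem}. So $\Lambda$ is a locally uniform limit of networks with one hidden layer of dimension $n+1$.

Repeat the construction in the proof of Theorem~\ref{mainthm}, using the Baire one case of Lemma~\ref{cubelem}. For fixed $j$, the boxes $B_Q$ for all $k \le j$ together form a laminar family. Now we only know that $B_{Q'}$ misses $F_{k,Q}$ when $Q' \subsetneq Q$ are in $\cQ_{k,j}$.

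There is a map $u \in \cD$ that takes every $B_Q$ to a box centered on the hyperplane $x_n=0$. To build it, contract the maximal boxes and translate them to distinct points of this hyperplane. Then repeat inside each resulting box, using maps supported in its interior. Write $u(B_Q) = C_Q \times [-r_Q,r_Q]$ and put $B_Q^* = C_Q \times [-r_Q^\kappa, r_Q^\kappa]$. The boxes $B_Q^*$ form a laminar family with the same inclusions, and $\Lambda^{-1}(B_Q^*) = u(B_Q)$.

Let $A = F_{k,Q} \cap Q^j$. Then $\Lambda u(A)$ lies in $\Int B_Q^*$ and misses $B_{Q'}^*$ for each $Q' \subsetneq Q$ in $\cQ_{k,j}$. It also misses the half-space $x_n<0$, which meets $B_{Q'}^*$. Hence $\Fill(\Lambda u(A))$ misses $B_{Q'}^*$. By Lemma~\ref{splitlem}, the image of each $\cF_{k,j}$ under $\Lambda u$ is split.

Apply Lemma~\ref{nestlem} to the images of the families $\cA_k$, keeping the same targets. We obtain $h \in \cD$ such that $H_j = h \circ \Lambda \circ u$ satisfies~\eqref{estimate}. As before, $H_j\to f$ pointwise. Approximating the three factors gives a network of the required form within $1/j$ of $H_j$ on $[-j,j]^n$.
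\end{proof}

\section{Limits of ReLU networks}
\label{sec:relu}

For the ReLU we need a different construction. We use the theorem of Hanin and Sellke~\cite{hanin} that every continuous real function on a compact subset of $\R^d$ is a uniform limit of ReLU networks of width $d+1$. To apply it with $d=n-1$, we merge two inputs by interleaving their digits. This device is familiar from the Kolmogorov--Arnold representation; see Schmidt-Hieber~\cite{schmidt}. The difficulty is to merge them without a spare neuron.

\begin{lemma}
\label{sweeplem}
If $\psi, \chi : \R \to \R$ are continuous and nondecreasing, then on any compact rectangle, $\psi(x) + \chi(y)$ is a uniform limit of ReLU networks of width $2$.
\end{lemma}

\begin{proof}
We first describe one step of a downward sweep. Fix a bounded subset of $\{y \le t\}$, a number $\delta>0$, a sign, and an affine function $\lambda(x)$ with slope $\lambda'$. For small $\eta>0$, put $z = \lambda(x) + (y-t)/\eta$ and consider
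\[ (x,y) \mapsto \big(x \pm z_+,\ y - \eta(1 \pm \lambda') z_+\big). \]
This map replaces $z$ by $\min(z,0)$ and preserves a complementary linear coordinate, so on a bounded set it is a single ReLU layer. Follow it by the layer $y \mapsto \min(y, t-\delta)$. The first map moves only points whose height is $t-O(\eta)$, and it changes their height by $O(\eta)$. So for small $\eta$, the step fixes the points with $y \le t-\delta$ and takes all others to height $t-\delta$. It changes $x$ by at most $\lambda(x)_+$, and by exactly $\pm\lambda(x)_+$ when $y=t$.

We may assume that $0 \le y \le 1$ on the rectangle. By approximation, we may also assume that $\psi$ is smooth, with $\psi'$ positive and constant near $\pm\infty$. The flow of $V = 1/\psi'$ is $\theta_s(x) = \psi^{-1}(\psi(x)+s)$. Approximate $V$ uniformly by a piecewise linear function $W = \sum_{i=1}^r \pm (\lambda_i)_+$ with each $\lambda_i$ affine.

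Cut the rectangle into $N$ horizontal strips of equal height, and treat them from the top down. If $\chi$ increases by $\Delta$ across a strip, sweep it in $r$ steps, using $\delta = 1/(Nr)$ and the functions $\Delta \lambda_i$ with their signs. For a point already at the top of the strip, $x$ changes by $\Delta W(x) + O(\Delta^2)$. For a point inside the strip, $x$ changes by $O(\Delta)$. Both end at the bottom of the strip, and lower points are fixed. The constants are uniform, since the $\lambda_i$ grow linearly and the numbers $\Delta$ have a fixed sum, so all points stay in a bounded set.

This is Euler's method for $W$, and the largest $\Delta$ tends to zero as $N \to \infty$. So the final first coordinate converges uniformly to the flow of $W$ for time $\chi(y) - \chi(0)$. Letting $W \to V$, we approximate $\theta_{\chi(y)-\chi(0)}(x)$. It remains to apply the function $\psi + \chi(0)$, which we approximate at width $2$ by~\cite{hanin}.
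\end{proof}

For the negative statement, we look more closely at the escape routes found in~\cite{hanin, beise1}.

\begin{lemma}
\label{escapelem}
Let $g : \R^n \to \R$ be a skinny ReLU network. From every point $p$ there is an unbounded polygonal path $\gamma$ on which $g$ is constant, such that $\gamma(t)$ is never in the interior of the convex hull of $\gamma([0,t])$.
\end{lemma}

\begin{proof}
Pad the hidden layers to dimension $n$ and use induction on their number. For an affine function, take a ray in a level set. Otherwise write $g = g' \circ \varphi \circ L$. If $L$ is singular, take a ray on which $L$ is constant. If not, we may change coordinates so that $L = \id$. If some coordinate $p_i$ is at most $0$, take the ray in the direction $-e_i$.

In the remaining case, follow the path for $g'$ while it stays in the open positive orthant, where $g=g'$. If it reaches a point with $x_i=0$, continue from the first such point in the direction $-e_i$. The function $g$ is constant on this ray. Each point of the ray minimizes $x_i$ over the path so far, so it is not interior to the convex hull.
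\end{proof}

\begin{proof}[Proof of Theorem~\ref{reluthm}]
Let $f$ be continuous. Fix $j$ and let $J = [-2^j,2^j)$. Consider the dyadic interval of length $2^{-j}$ in $J$ with left endpoint $-2^j + \sum_{s=-j}^j d_s 2^{-s}$, where $d_s \in \{0,1\}$. On its $j$-core, set $\psi = \sum_s d_s 4^{-s}$. Extend $\psi$ to a continuous, nondecreasing function on $\R$, and let $E_j(x_1,x_2) = \psi(x_1) + 2\psi(x_2)$.

On the core of each dyadic square of side $2^{-j}$ in $J^2$, the function $E_j$ takes a constant value, which we call the code of the square. The digits of the code in base $4$ determine the square. Let $D_j : \R \to \R^2$ be a continuous map that sends each code to the lower left corner of its square and is affine between consecutive codes.

If $S \subset J^2$ is a dyadic square of side at least $2^{-j}$, then the codes of the small squares in $S$ are consecutive. By monotonicity, $E_j(S^j)$ lies between the least and greatest of them. Since $S$ is convex, $D_j E_j(S^j) \subset S$. Each point of $S$ lies in $S^j$ for all large $j$, so $D_jE_j \to \id$ pointwise on $\R^2$. Therefore
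\[ f\big(D_jE_j(x_1,x_2), x_3, \dots, x_n\big) \to f(x) \qquad\text{for every } x . \]
The left side is a continuous function of the $n-1$ quantities $E_j(x_1,x_2), x_3, \dots, x_n$. On a compact set, the last $n-2$ of these can be carried through ReLU layers by one neuron each. So by Lemma~\ref{sweeplem} and~\cite{hanin}, a skinny ReLU network approximates the left side within $1/j$ on $[-j,j]^n$. This proves the first statement.

For the second, take a smooth embedded arc that starts at a point $p$, passes through the vertices of an $n$-simplex, and ends at its barycenter. Extend the arc slightly behind $p$ and thicken it to a thin solid cylinder. Let $T$ be the boundary of the cylinder, with the open end disk at the barycenter removed. We call any translated and scaled copy of $T$ a \emph{trap}, with the copy of $p$ as its marked point.

An unbounded path from $p$ that avoids $T$ must leave the cylinder through the end disk, having first passed close to every vertex. If the cylinder is thin enough, the exit point is interior to the convex hull of the earlier points. So by Lemma~\ref{escapelem}, the value of a skinny ReLU network at the marked point of a trap is also taken on the trap.

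We now build a compact set with traps near all of its points. Each $K_k$ below is a finite union of disjoint traps. Since traps are $(n-1)$-dimensional disks, $K_k$ is nowhere dense, and its complement is connected by Alexander duality. Start with $K_1 = T$, $W_0=\emptyset$ and $N_0=\R^n$. Given $K_k$, choose a closed, connected set $W_k \supset W_{k-1}$ that misses $K_k$ and contains the marked points so far, together with all points at distance at least $1/k$ from $K_k$. Choose a bounded open set $N_k$ with $K_k \subset N_k \subset N_{k-1}$ whose closure misses $W_k$. In $N_k \setminus K_k$, choose finitely many disjoint closed balls of radius less than $1/k$ whose union comes within $1/k$ of every point of $K_k$. Form $K_{k+1}$ by adding a trap in each ball, with its marked point in the same ball.

Let $K$ be the closure of $\bigcup_k K_k$. It lies in each $\overline{N_k}$, so it is compact and misses each $W_k$. Every point outside $K$ belongs to some $W_k$. So the complement of $K$ is connected and contains all the marked points. By the first example in Section~\ref{sec:examples}, the indicator function of $K$ has small enclosures.

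Suppose skinny ReLU networks $g_j$ converge to this function. By Lemma~\ref{bairelem}, there is an open ball $U$ meeting $K$ such that $g_j > 1/2$ on $K \cap U$ for all large $j$. By construction, $U$ contains one of the traps. Then $g_j > 1/2$ at its marked point for all large $j$, although the limit there is $0$. This is a contradiction.
\end{proof}

\section{Examples}
\label{sec:examples}

First, let $C \subset \R^n$ be a closed set whose complement has finitely many components. Then its indicator function has small enclosures. If $P \not\subset C$, choose a ball $U$ that meets $P$ and whose closure misses $C$. If $P \subset C$, choose $U$ meeting $P$ with smaller diameter than every component of $\R^n\setminus C$. A component that met $\Fill(P \cap \overline U)$ would lie inside it, and hence inside $\overline U$. So the filled set lies in $C$.

This covers the closed disk, which models the central class in Johnson's experiments~\cite[Section 7]{johnson}. Every skinny classifier joins that class to infinity by a neck, but the necks can be chosen so that each point of the plane is misclassified only finitely often. It also covers the Mandelbrot set in $\R^2$ and the Menger sponge in $\R^3$, whose complements are connected. Similarly, no skinny network separates two linked circles in $\R^3$~\cite{ren}. Yet a continuous function does, so a sequence of skinny networks eventually classifies every point of both circles correctly.

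Second, divide $[0,1]^n$ into $3^n$ equal cubes, remove the interior of the central one, and repeat in each remaining cube. The resulting set $C$ is the Sierpi\'nski carpet when $n=2$. Its indicator function is Baire one, being the limit of $(1 - j\operatorname{dist}(x,C))_+$. Every open ball that meets $C$ contains a removed cube together with its boundary, which lies in $C$. So Definition~\ref{def:small} fails for $P=C$ and $\varepsilon<1$. For any monotone activation, every sequence of skinny networks fails to converge to this function at some input. With a flexible activation and one more neuron, Theorem~\ref{neuronthm} gives a sequence that converges everywhere.

\section{Conclusion}
\label{sec:conclusion}

We have determined the pointwise limits of deep, skinny networks with flexible activations. They include all continuous functions, and they omit exactly those Baire one functions that enclose substantially different values at arbitrarily small scales throughout some closed set. For a bounded target, the same condition decides whether one sequence of networks can succeed under all compactly supported data distributions.

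Two questions remain open. Our arguments give no bounds on depth or on the size of the weights. We have also not characterized the pointwise limits of skinny ReLU networks. Theorem~\ref{reluthm} shows that they form a smaller class, and Lemma~\ref{escapelem} suggests that describing it will involve convexity as well as topology.

\end{document}
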